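\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\cT}{\mathcal T}

\title[HMC and a telescoping sum]{Convergence of Hamiltonian Monte Carlo from a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof of the theorem of Ghosh, Lu and Nowicki that the densities produced by Hamiltonian Monte Carlo converge strongly in $L^2$. It uses the variance formula, a telescoping sum and bounded convergence, and it does not need their assumption of self-adjointness. The same lemma gives their geometric convergence theorem for log-concave distributions, with no spectral theory.
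\end{abstract}
\maketitle

\section{Introduction}

\subsection*{What averaging loses}
When a function is averaged, its squared norm drops by a variance. A norm cannot drop below zero, so under repeated averaging these variances have a finite sum. A finite sum gives convergence almost everywhere, and such a statement survives the passage to any absolutely continuous measure. We show that this is enough to explain why Hamiltonian Monte Carlo converges.

\subsection*{Hamiltonian Monte Carlo}
The HMC algorithm \cite{DKPR} samples from a target density proportional to a function $\bbf$ on a space $\bbQ$. At a position $q$ it draws a momentum $p\in\bbP$ from an auxiliary density $\bbg$, applies a motion $H(q,p)=(Q,P)$, and keeps the new position $Q$.

Ghosh, Lu and Nowicki \cite{GLN} proved that the densities converge strongly in $L^2$ when the operator describing one step is self-adjoint. They show that the norm decreases strictly, extract weak accumulation points, compute their norms by self-adjointness, and pass from weak to strong convergence. The papers \cite{GLN2,GLNq} follow the same route, and self-adjointness is still assumed in \cite{GLNa,LN}. Our argument is about as long as the first of these four steps, and it replaces all of them.

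\subsection*{From samples to densities}
As in \cite{GLN}, one step is represented by the operator
\begin{equation}\label{eq:T}
 \cT h(q)=\int_\bbP (h\cdot\bbg)\circ H(q,p)\,dp=\int_\bbP h(Q)\,\bbg(P)\,dp .
\end{equation}
It acts on the space $L^2$ of functions $h$ that vanish where $\bbf$ does and have $\|h\|_2^2=\int h^2/\bbf<\infty$.

\begin{rem}[Earlier ideas]\
\begin{enumerate}
\item The description of $\cT$ as an average of the likelihood $h/\bbf$ is from \cite{GLN}, as is the observation that the loss of norm is a variance.
\item Convergence without reversibility is classical for Markov chains and goes back to Doob \cite{Doob}. There are proofs by coupling \cite{KS}, by positive semigroups in continuous time \cite{GG}, and recently by common minorants and a renormalized Doeblin argument \cite{Forre}. What we offer is a shorter argument, and it uses none of these results.
\item For a probabilist, our telescoping sum expresses the orthogonality of the increments of a reversed martingale. The link between likelihood ratios, reversed supermartingales and ergodicity appears in \cite{LS}.
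\end{enumerate}
\end{rem}

\section{Results}

\subsection*{Convergence from invariance and coverage}
Let $(\bbQ,dq)$ and $(\bbP,dp)$ be $\sigma$-finite measure spaces, and let $\bbf,\bbg\ge0$ satisfy $0<\int\bbf<\infty$ and $\int\bbg=1$. We write
\[
 d\mu=\frac{\bbf\,dq}{\int\bbf},\qquad d\nu=\bbg\,dp .
\]
``Almost every'' refers to $\mu$ on $\bbQ$ and to $\nu$ on $\bbP$. The measurable map $H:\bbQ\times\bbP\to\bbQ\times\bbP$ is assumed to have the \emph{invariance properties}
\begin{equation}\label{eq:inv}
 (\bbf\cdot\bbg)\circ H=\bbf\cdot\bbg,\qquad
 \iint A\circ H\,dq\,dp=\iint A\,dq\,dp\quad\text{for integrable }A .
\end{equation}
It is also assumed to have the \emph{coverage property} $Q(q,\bbP)=\bbQ$, understood modulo null sets: for almost every $q$, every measurable $B\subset\bbQ$ satisfies
\begin{equation}\label{eq:cov}
 Q(q,p)\in B\ \text{ for almost every }p\quad\Longrightarrow\quad\mu(B)=1 .
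\end{equation}

\begin{thm}\label{thm:main}
Assume \eqref{eq:inv} and \eqref{eq:cov}. Then for every $h\in L^2$
\begin{equation}\label{eq:conv}
 \Big\|\cT^nh-\bbf\,\frac{\int h}{\int\bbf}\Big\|_2\longrightarrow0 .
\end{equation}
The fixed points of $\cT$ are the multiples of $\bbf$. The spectrum of $\cT$ lies in the closed unit disc, and every eigenvalue other than the simple eigenvalue $1$ lies in the open disc.
\end{thm}

This is \cite[Theorem 2.1]{GLN} with the assumption of self-adjointness removed. Two phrases of the original statement need interpretation, because each makes it false if taken literally.

\begin{rem}\label{rem:reading}\
\begin{enumerate}
\item Coverage is written in \cite{GLN} as an equality of sets. For a merely measurable $H$ that equality can be arranged on a null set and does not imply convergence (Example~\ref{ex:null}). It is used there, and in \cite[Lemma 3.2]{GLNq}, to conclude that a function constant at $Q(q,p)$ for almost all $p$ is constant almost everywhere. Condition \eqref{eq:cov} spells out this use.
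\item Let $\bbQ=\bbP=\Real^d$ with Lebesgue measure, let $\bbg>0$, and let $Q(q,\cdot)$ be locally Lipschitz. Then the equality of sets implies \eqref{eq:cov}. Indeed, the complement of $B$ is contained in the image of a null set, and locally Lipschitz maps preserve null sets.
\item No generality is lost by this interpretation. For self-adjoint $\cT$, Proposition~\ref{prop:sa} proves \eqref{eq:conv} from the only consequence of coverage used in the original proof, and shows that this consequence is necessary.
\item The original statement places all the \emph{spectrum} other than $1$ in the open disc. The argument given for it \cite[Remark 3.3]{GLN} concerns eigenvalues. The claim fails for the whole spectrum, even for smooth $H$ and self-adjoint $\cT$ (Example~\ref{ex:spec}). It does hold in the setting of the next theorem.
\end{enumerate}
\end{rem}

\subsection*{Geometric convergence for log-concave distributions}
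Let $\bbQ=\bbP=\Real^d$, $\bbf=e^{-U}$ and $\bbg=e^{-V}$, where $U$ and $V$ are $C^2$ and their Hessians satisfy
\begin{equation}\label{eq:hess}
 \lambda I\le U''\le\Lambda I,\qquad \lambda I\le V''\le\Lambda I,\qquad 0<\lambda\le\Lambda<\infty .
\end{equation}
Let $H$ be the time $t$ map of the Hamiltonian system $\dot Q=\nabla V(P)$, $\dot P=-\nabla U(Q)$.

\begin{thm}\label{thm:geom}
Assume \eqref{eq:hess} and $0<t\le\sqrt{\lambda/(2\Lambda^3)}$. Then there is $\rho\in(0,1)$ such that for all $h\in L^2$ and all $n\ge0$
\[
 \Big\|\cT^nh-\bbf\,\frac{\int h}{\int\bbf}\Big\|_2\le\rho^n\|h\|_2 .
\]
\end{thm}

This is \cite[Theorem 2.3]{GLN}, which is stated for sufficiently small $t$. Again self-adjointness is not needed, and we prove the required invertibility of the motion.

\subsection*{Outline of the proofs}
Section~\ref{sec:op} records the variance formula. Section~\ref{sec:lim} sums it along a sequence of functions and only then applies coverage. These two sections are the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:sa} serves only to support Remark~\ref{rem:reading}. Section~\ref{sec:ham} proves Theorem~\ref{thm:geom} by applying the same lemma to functions whose norms are almost preserved.

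\section{The operator $\cT$ on likelihoods}\label{sec:op}

Rescaling $\bbf$ changes neither $\cT$ nor the limit in \eqref{eq:conv}, so let $\int\bbf=1$. Write $h=u\,\bbf$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Then $\|h\|_2=\|u\|$ and $\int h=\int u\,d\mu$. By \eqref{eq:T} and the first identity in \eqref{eq:inv},
\[
 \cT(u\,\bbf)=\bbf\cdot Su,\qquad\text{where}\qquad Su(q)=\int_\bbP u(Q(q,p))\,d\nu(p).
\]
Thus \eqref{eq:conv} says that $S^nu\to\int u\,d\mu$ in $L^2(\mu)$. The average $S$ fixes the constants, and $|u|\le C$ implies $|Su|\le C$.

\begin{lem}[Variance formula]\label{lem:var}
For $u\in L^2(\mu)$ we have $\int Su\,d\mu=\int u\,d\mu$ and
\begin{equation}\label{eq:var}
 \|u\|^2-\|Su\|^2=\iint\big(u(Q(q,p))-Su(q)\big)^2\,d\nu(p)\,d\mu(q).
\end{equation}
In particular $\|Su\|\le\|u\|$.
\end{lem}

\begin{proof}
Taking $A=1_B\bbf\cdot\bbg$ in \eqref{eq:inv} shows that $Q$ has distribution $\mu$ under $\mu\otimes\nu$. So $u(Q)$ has the same mean and norm as $u$, and the first claim follows. For fixed $q$, the inner integral in \eqref{eq:var} is a variance and equals $\int u(Q)^2\,d\nu-(Su(q))^2$. Integrate over $q$.
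\end{proof}

\section{Limits of the sequences $\cT^nh$}\label{sec:lim}

\begin{lem}[Summable losses]\label{lem:key}
Let $u_n\in L^2(\mu)$ satisfy $\sum_n\big(\|u_n\|^2-\|Su_n\|^2\big)<\infty$. Then for almost every $q$,
\[
 u_n(y)-Su_n(q)\longrightarrow0\qquad\text{for almost every }y\in\bbQ .
\]
\end{lem}

\begin{proof}
By \eqref{eq:var}, the series $\sum_n\big(u_n(Q(q,p))-Su_n(q)\big)^2$ has a finite integral, so its terms tend to $0$ almost everywhere. Hence, for almost every $q$, the set $B=\{y:u_n(y)-Su_n(q)\to0\}$ contains $Q(q,p)$ for almost every $p$. By \eqref{eq:cov}, $\mu(B)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u$ be bounded and take $u_n=S^nu$. The series in Lemma~\ref{lem:key} telescopes and is at most $\|u\|^2$. So for almost every $q$,
\[
 S^nu(y)-S^{n+1}u(q)\longrightarrow0\qquad\text{for almost every }y .
\]
Integrate over $y$. Since $S$ preserves the mean, bounded convergence gives
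\[
 S^{n+1}u(q)\longrightarrow\int u\,d\mu\qquad\text{for almost every }q,
\]
and hence also in $L^2(\mu)$. Bounded functions are dense and $\|S^n\|\le1$, so the convergence in $L^2(\mu)$ holds for every $u$. This is \eqref{eq:conv}.

The spectrum lies in the closed unit disc because $\|S\|\le1$. If $Su=zu$ with $|z|=1$ and $u\ne0$ complex valued, then $z^nu\to\int u\,d\mu$. Hence $z=1$ and $u$ is constant.
\end{proof}

\begin{rem}
By Jensen's inequality, $S$ is a contraction of $L^r(\mu)$ for $1\le r<\infty$. The same proof therefore gives strong convergence in all these spaces. In \cite[Theorem 1]{GLNq} the operator is self-adjoint, and the convergence is strong for $r\ge2$ and weak for $1<r<2$.
\end{rem}

\section{The self-adjoint operator}\label{sec:sa}

\subsection*{The weakest form of coverage}
In the proof of \cite[Theorem 2.1]{GLN}, coverage enters only through the property
\begin{equation}\label{eq:strict}
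 \|Su\|=\|u\|\quad\Longrightarrow\quad u\text{ is constant}.
\end{equation}
Under \eqref{eq:cov}, this is Lemma~\ref{lem:key} for the sequence $u_n=u$. If one prefers to assume only \eqref{eq:strict}, weak limits can still be avoided. The device is a classical one, familiar from von Neumann's theorem on alternating projections \cite{vN}.

\begin{prop}\label{prop:sa}
Assume \eqref{eq:inv} and let $\cT$ be self-adjoint. Then the conclusions of Theorem~\ref{thm:main} hold if and only if \eqref{eq:strict} does.
\end{prop}

\begin{proof}
The numbers $a_n=\|S^nu\|^2$ decrease to a limit. By self-adjointness,
\[
 \|S^{2n}u-S^{2m}u\|^2=a_{2n}-2a_{n+m}+a_{2m},
\]
so $S^{2n}u$ converges to some $v$ with $S^2v=v$. Then $\|v\|\le\|Sv\|\le\|v\|$. Under \eqref{eq:strict}, $v$ is a constant, necessarily $\int u\,d\mu$, and $S^{2n+1}u\to Sv=v$ as well. This is \eqref{eq:conv}, and the other conclusions follow as before.

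Conversely, if $\|Su\|=\|u\|$, the displayed identity gives $\|S^2u-u\|^2=a_2-a_1\le0$. So $u=S^{2n}u$ for all $n$, and \eqref{eq:conv} makes $u$ constant.
\end{proof}

\subsection*{Two examples}

\begin{exa}[Coverage must take account of null sets]\label{ex:null}
Let $\bbQ=\bbP=[0,1]$ and $\bbf=\bbg=1$. Let $\phi$ be a Borel isomorphism of the middle-thirds Cantor set $C$ onto $[0,1]$. Put $H(q,p)=(\phi(p),\phi^{-1}(q))$ for $p\in C$, and $H(q,p)=(q,p)$ otherwise. Then $H$ is invertible, satisfies \eqref{eq:inv}, and has $Q(q,\bbP)=\bbQ$ as sets for every $q$. But $\cT$ is the identity.
\end{exa}

\begin{exa}[The spectrum may contain $-1$]\label{ex:spec}
Let $\bbf=\bbg$ be the standard Gaussian density on $\Real$. Choose a smooth $\theta$ with $\theta=\pi$ on $[4k,4k+1]$ and $\theta(4k+3)=\pi/2$ for $k=0,1,\dots$. With $r=\sqrt{q^2+p^2}$, put
\[
 Q=q\cos\theta(r)+p\sin\theta(r),\qquad P=-q\sin\theta(r)+p\cos\theta(r).
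\]
This smooth motion rotates each circle about the origin, so \eqref{eq:inv} holds. The map $(q,p)\mapsto(Q,-P)$ is an involution preserving $\mu\otimes\nu$. Hence $\iint u(Q)v(q)\,d\nu\,d\mu$ is symmetric in $u$ and $v$, and $S$ is self-adjoint. Since $Q=p$ on the circles $r=4k+3$, each $Q(q,\cdot)$ is unbounded above and below, and therefore onto. So \eqref{eq:cov} holds by Remark~\ref{rem:reading}(2).

Let $R=4k$ and $u_k(q)=\operatorname{sign}(q)\,1_{\{|q|>R\}}$. Then $u_k(Q)=-u_k(q)$ whenever $r\le R+1$, so by Jensen's inequality
\[
 \|Su_k+u_k\|^2\le4\,(\mu\otimes\nu)\{r>R+1\}=4e^{-(R+1)^2/2}.
\]
On the other hand $\|u_k\|^2\ge(2\pi)^{-1/2}e^{-(R+1/2)^2/2}$. Thus $\|Su_k+u_k\|/\|u_k\|\to0$, and $-1$ is in the spectrum.
\end{exa}

\section{The operator $\cT$ of a Hamiltonian motion}\label{sec:ham}

\subsection*{Motion over a short time}
We work under the assumptions of Theorem~\ref{thm:geom} and put $c=\lambda t/2$. The vector field is $C^1$ and globally Lipschitz, so the flow is complete and $C^1$. Conservation of energy and of volume give \eqref{eq:inv}.

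\begin{lem}\label{lem:twist}
For fixed $q$ the map $p\mapsto Q(q,p)$ is a diffeomorphism of $\Real^d$ whose Jacobian has absolute value at least $c^d$. For fixed $p$ the same is true of $q\mapsto P(q,p)$.
\end{lem}

\begin{proof}
Let $(Q_s,P_s)$ and $(Q_s+x_s,P_s+w_s)$ be the trajectories starting at $(q,p)$ and $(q,p+\eta)$, and let $M=\max_{0\le s\le t}|w_s-\eta|$. Integrating $|\dot x_s|\le\Lambda|w_s|$ and $|\dot w_s|\le\Lambda|x_s|$ from $x_0=0$, $w_0=\eta$ gives
\[
 M\le\tfrac12\Lambda^2t^2(|\eta|+M).
\]
As $\Lambda^2t^2\le\lambda/(2\Lambda)<1$, we get $\Lambda M\le\Lambda^3t^2|\eta|\le\lambda|\eta|/2$. Since $\dot x_s=\nabla V(P_s+w_s)-\nabla V(P_s)$,
\[
 \dot x_s\cdot\eta\ \ge\ \big(\nabla V(P_s+\eta)-\nabla V(P_s)\big)\cdot\eta-\Lambda M|\eta|\ \ge\ \tfrac12\lambda|\eta|^2 .
\]
Integration over $[0,t]$ gives $|Q(q,p+\eta)-Q(q,p)|=|x_t|\ge c|\eta|$. So $Q(q,\cdot)$ is injective, its image is closed, and all singular values of its derivative are at least $c$. By the inverse function theorem the image is also open, hence equal to $\Real^d$.

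For the second map, apply this to $(-P,Q)$, which is the Hamiltonian motion with potential energy $V(-\,\cdot)$ and kinetic energy $U$.
\end{proof}

In particular \eqref{eq:cov} holds, by Remark~\ref{rem:reading}(2).

\begin{rem}
Lemma~\ref{lem:twist} takes the place of the matrix calculation in \cite[Section 6]{GLN}, which is carried out on the longer interval $t\Lambda<\pi/2$. That calculation solves $\dot X=A(t)X$ by $\exp\int_0^tA$, a formula that can fail when the matrices $A(s)$ do not commute. We do not rely on it.
\end{rem}

\subsection*{A dominating function}
The next estimate is the computation of the norm of the kernel in \cite[Lemma 6.2]{GLN}, written without the kernel.

\begin{lem}\label{lem:dom}
There is $\kappa\in L^2(\mu)$ such that $|Su|\le\kappa$ whenever $\|u\|\le1$.
\end{lem}

\begin{proof}
By \eqref{eq:inv}, $\bbg(p)/\bbf(Q)=\bbg(P)/\bbf(q)$. The Cauchy--Schwarz inequality and the substitution $p\mapsto Q$ give
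\[
 (Su(q))^2\le\int u(Q)^2\,\bbf(Q)\,dp\int\frac{\bbg(p)^2}{\bbf(Q)}\,dp
 \le\frac{c^{-d}}{\bbf(q)}\int\bbg(p)\,\bbg(P)\,dp=:\kappa(q)^2 .
\]
The substitution $q\mapsto P$ gives $\int\kappa^2\,d\mu=c^{-d}\int\bbg(p)\int\bbg(P)\,dq\,dp\le c^{-2d}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:geom}}
That positivity and uniform integrability together produce a spectral gap is a known principle; see \cite{Hino}. Here it follows directly from Lemma~\ref{lem:key}.

\begin{proof}
The functions of mean zero form an invariant subspace, and $\|u-\int u\,d\mu\|\le\|u\|$. So it suffices to show that $S$ has norm less than $1$ on this subspace.

Otherwise there are $u_n$ of mean zero with $\|u_n\|=1$ and $\|Su_n\|^2\ge1-2^{-n}$. By Lemma~\ref{lem:key} and Fubini's theorem there is a point $y$ such that the numbers $b_n=u_n(y)$ satisfy $Su_n-b_n\to0$ almost everywhere. These numbers are bounded, because $|Su_n|\le\kappa<\infty$ almost everywhere. Since $Su_n$ has mean zero, dominated convergence gives
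\[
 1-2^{-n}\le\|Su_n\|^2+b_n^2=\|Su_n-b_n\|^2\longrightarrow0,
\]
a contradiction.
\end{proof}

\end{document}
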